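# Entropy Pursuit over Binary Attributes: A Sharp Horizon and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the linear entropy reduction of Pallone, Frazier and Henderson (2017) can last when alternatives cannot be drawn from a continuum. The alternatives are the $2^d$ profiles of $d$ binary attributes, the user's linear classifier is standard normal, and responses pass through a channel of capacity $C$. After a short initialization, entropy pursuit removes $(1-o(1))\min\{KC,\ d^2\log_2 3\}$ bits in $K\gg d\log d$ pairwise questions, and no policy does asymptotically better. We then characterize how much of this curve is available in polynomial time. For every $\beta>1$, removing order $d\log^\beta d$ bits efficiently is equivalent to efficiently balancing $N$ random numbers to within $2^{-\Omega(\log^\beta N)}$. It is also equivalent to efficiently reaching misclassification error $2^{-\Omega(\log^\beta d)}$. Consequently, an efficient policy runs at capacity for order $d\log^2 d$ questions. Under a worst-case lattice assumption, no efficient policy reaches $d\log^{3+\epsilon}d$ bits.

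## 1 Introduction

In choice-based preference learning, a user is shown a few alternatives and picks her favorite, and later questions are designed from her earlier answers. Pallone et al. (2017) study this problem for a linear utility observed through a fixed noise channel. They show that $K$ questions reduce posterior entropy by at most $KC$ bits, where $C$ is the channel capacity. When the set of alternatives has non-empty interior, and under a condition on the channel, the greedy policy called *entropy pursuit* attains the bound. For finite sets they give sensitivity bounds and simulations, in which questions are selected from a random subsample. This leaves open how long the linear rate lasts on a finite set, and whether the questions that sustain it can be found.

In conjoint analysis, the standard finite set consists of all combinations of attribute levels. Polyhedral and ellipsoidal methods look for profiles between which the user is predicted to be nearly indifferent (Toubia et al., 2004; Sauré and Vielma, 2019). We consider the simplest set of this kind, $\{0,1\}^d$, and show that finding such profiles is exactly what limits efficient learning.

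Earlier guarantees do not settle either question. The optimality of greedy questions in Jedynak et al. (2012), and the guarantees of Chen et al. (2017) and Canal et al. (2019), use a continuum of questions. Chen et al. (2015) analyze greedy information maximization over finite sets of tests, but lose a factor in the number of questions that grows with the logarithm of the number of hypotheses. Kane et al. (2019) decide subset sum with $O(d^2\log d)$ noiseless linear queries. Their method for sorting sums compares differences of sums, which a choice between two profiles cannot express. Closest to our query model, Cohen-Addad et al. (2025) find the best member of any set family with $\tilde O(d^2)$ noiseless comparisons. They also sort the family with $O(dB\log(dB))$ comparisons when the weights are integers bounded by $B$.

Our computational results rest on the study of number partitioning. The differencing method of Karmarkar and Karp (1982) balances $N$ numbers to within $2^{-\Omega(\log^2N)}$. Hoberg et al. (2017) connect worst-case balancing to lattice problems, and Vafa and Vaikuntanathan (2025) prove average-case hardness from a worst-case lattice assumption. In those works the numbers are given, whereas a policy sees only noisy comparisons. Our contributions are as follows.

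- In Section 3, we show that entropy pursuit, once the signs of the attribute weights are known, runs at capacity until it has gathered $(1-o(1))\,d^2\log_2 3$ bits. This is asymptotically all that choices can reveal.
- Section 4 gives unconditional lower bounds on posterior entropy and misclassification error for policies that rarely offer a near tie. In particular, subsampling with a polynomial budget yields only $O(d\log d)$ bits.
- Section 5 turns any balancing algorithm into a policy that runs at capacity. Together with Section 4, this makes efficient learning equivalent to number balancing. The efficient horizon is therefore at least of order $d\log^2d$ and, under the lattice assumption, falls short of $d\log^{3+\epsilon}d$.

## 2 Problem Specification

The set of alternatives is $\mathbb X=\{0,1\}^d$, and the classifier $\theta$ has prior $\gamma=N(0,I_d)$. A pairwise question is determined by the difference of its two profiles, which may be any vector in $V=\{-1,0,1\}^d$. The model-consistent answer $Z$ to question $v$ records whether $v\cdot\theta\ge0$.

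We observe the output $Y$ of a memoryless channel with input $Z$. Its transmission matrix $P$ is a fixed $2\times2$ stochastic matrix with distinct rows. Asking a question $n$ times therefore determines $Z$ with error probability $e^{-\Omega(n)}$. Logarithms are base 2, asymptotic statements refer to $d\to\infty$, and constants may depend on $P$.

Let $\mathcal Y_k$ be the history before question $k$, including the policy's random seed, and let $\mu_k$ be the posterior. The predictive probability of $v$ is $u_k(v)=\mu_k\{\theta:v\cdot\theta\ge0\}$. Let $\varphi(u)$ be the mutual information across the channel under the input distribution $(u,1-u)$. This continuous function attains its maximum $C>0$ at some $u_*\in(0,1)$. By Pallone et al. (2017, Section 3), the expected entropy reduction of a policy $\pi$ after questions $v_1,\dots,v_K$ is

$$I_K^\pi=I(\theta;\mathcal Y_{K+1})=\sum_{k=1}^K\mathbb E\,\varphi(u_k(v_k)).\tag{1}$$

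Entropy pursuit chooses $v_k$ to maximize $\varphi(u_k(v))$.

Responses depend on $\theta$ only through the ranking of the profiles. That ranking is determined by a cell of an arrangement of $M=(3^d-1)/2$ hyperplanes, and there are at most $\sum_{i\le d}\binom Mi\le(M+1)^d\le3^{d^2}$ cells. Hence every policy satisfies

$$I_K^\pi\le\min\{KC,\ d^2\log3\}.\tag{2}$$

The misclassification error $\mathcal E_K^\pi$ is the error probability of the best prediction, made after $K$ questions, of the model-consistent choice between two independent uniform profiles. Finally, a *$\delta$-tie* of a real vector $x$ is a nonzero vector $v$ with entries in $\{-1,0,1\}$ such that $|v\cdot x|\le\delta$.

## 3 Posterior Entropy

In the continuum, a question with the optimal predictive probability is found by rotating a hyperplane. We replace this with a random construction. We draw a point from the posterior and then a random near tie of that point. The predictive probability of this question turns out to be asymptotically uniform on $[0,1]$, so every value is nearly attained.

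Fix $\eta\in(0,1/4)$ and set

$$\delta=3^{-(1-\eta)d},\quad b=\lfloor d^{2/3}\rfloor,\quad T=\lfloor d/b\rfloor,\quad \ell_0=\lfloor d^{0.6}\rfloor,\quad n=\lfloor d^{0.05}\rfloor .$$

Fix disjoint blocks $R_1,\dots,R_T$ of $b$ attributes each. A *frame* is a uniformly random block $R$ together with a uniformly random ordering $j_1,\dots,j_b$ of it. Let $S$ be the set of attributes outside $R$. The entries of our question on $S$ will look uniformly random, and the entries on $R$ will cancel their contribution.

### 3.1 Distribution of Near Ties

For $x\in\mathbb R^d$, let $W(x)$ consist of the vectors

$$w=\pm\sum_{i\le\ell}\operatorname{sign}(x_{j_i})\,e_{j_i}+w',\qquad 0\le\ell\le\ell_0,$$

where $w'\in V$ is supported on the last $n^3$ attributes of the frame. We use the following special case of Gopalan et al. (2010, Theorem 1.5).

**Theorem 1 (Gopalan, O'Donnell, Wu and Zuckerman).** *For every $r$ and $\epsilon>0$ there is $\kappa$, independent of $|S|$, with the following property. If a distribution on $\{-1,0,1\}^S$ has uniform marginals on all sets of $\kappa$ coordinates, then it gives every intersection of $r$ halfspaces a probability within $\epsilon$ of its uniform probability.*

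The next lemma uses the second moment method, as in Karmarkar et al. (1986). Its first step is a weak form of the density of random subset sums (Lueker, 1998), and its last step follows Alon et al. (2003).

**Lemma 2.** *Let $x\sim\gamma$ be independent of the frame. There is a distribution $\nu$ on $V$, determined by $x$ and the frame, such that for all fixed $r$ and $\epsilon>0$ the following hold with probability $1-o(1)$.*

*(a) Every $v$ in the support of $\nu$ satisfies $|v\cdot x|\le\delta$ and $v_R\in W(x)$.*

*(b) For every intersection $A\subseteq\{-1,0,1\}^S$ of $r$ halfspaces, $|\nu(v_S\in A)-\operatorname{Unif}(A)|\le\epsilon$.*

**Proof.** Call a quantity negligible if it is $d^{-\omega(1)}$. Two linearly independent vectors $a,a'\in V$ have a Gram matrix with determinant at least 1 and trace at most $2d$. Thus the density of $(a\cdot x,a'\cdot x)$ is at most 1 and has gradient $O(\sqrt d)$.

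Let $g=d^{-\log d}$, let $B$ be $d^{0.55}$ rounded up to a multiple of $g$, and partition $[-B,B)$ into intervals $J$ of length $g$.

*Step 1: with probability $1-o(1)$, every $J$ contains a point $t_J=-w_J\cdot x$ with $w_J\in W(x)$.* Split the last $n^3$ attributes into $n^2$ groups of size $n$. Fix an interval of length $g/2$ inside $[-\sqrt n,\sqrt n]$, and let $M$ count the $\pm1$ combinations of one group that land in it. Each lands there with the same probability $p=\Omega(g/\sqrt n)$, and two non-parallel combinations both do so with probability at most $g^2$. Therefore

$$\mathbb P(M>0)\ge\frac{(\mathbb EM)^2}{\mathbb EM^2}\ge\frac{4^np^2}{2^{n+1}p+4^ng^2}=\Omega(1/n).$$

All groups miss the interval with probability $e^{-\Omega(n)}$. By a union bound over a grid of mesh $g/2$, with probability $1-o(1)$ the values $w'\cdot x$ meet every interval of length $g$ in $[-\sqrt n,\sqrt n]$.

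Also with probability $1-o(1)$, we have $\max_{j\in R}|x_j|\le\log d$ and $\sum_{i\le\ell_0}|x_{j_i}|\ge B$. Every point of $[-B,B]$ is then within $\log d$ of a signed partial sum. Since $\log d=o(\sqrt n)$ and $W(x)=-W(x)$, the claim follows.

*Step 2: construction of $\nu$.* Condition on the frame and on a value of $x_R$ for which Step 1 succeeds, and fix the vectors $w_J$. Define

$$F(t)=\frac g{2\delta}\sum_J\mathbb I(|t-t_J|\le\delta),\qquad D(a)=F(a\cdot x_S),\quad a\in\{-1,0,1\}^S .$$

Let $\nu$ give the vector $(a,w_J)$ mass proportional to $\mathbb I(|a\cdot x_S-t_J|\le\delta)$. Then (a) holds, and the law of $v_S$ is proportional to $D$. If Step 1 fails or $D\equiv0$, define $\nu$ arbitrarily.

For $a\ne0$, the expectation $\mathbb ED(a)$ is a Riemann sum of mesh $g$ for the density of $a\cdot x_S$ on $[-B,B)$. For linearly independent $a,a'$, the expectation $\mathbb ED(a)D(a')$ is the corresponding sum for the joint density. Both differ from 1 by $O(B^2g\sqrt d+e^{-B^2/2d})$, which is negligible.

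Linearly dependent pairs make up at most a fraction $4\cdot3^{-|S|}$ of all pairs. Since $2\delta<g$, we have $|D-1|\le1/\delta$, and $\mathbb E|D(a)-1|\le3$ for $a\neq0$. These pairs therefore contribute $O(3^{-|S|}/\delta)=O(3^{b-\eta d})$ to the average of $|\mathbb E(D(a)-1)(D(a')-1)|$. It follows that, for every character $\chi$ of $\mathbb Z_3^S$,

$$\mathbb E\,\Big|3^{-|S|}\sum_a\chi(a)(D(a)-1)\Big|^2$$

is negligible, uniformly in $\chi$.

*Step 3: proof of (b).* Take $\kappa$ from Theorem 1 with error $\epsilon/2$. Let $D_\kappa$ be the projection of $D$ onto the characters that involve at most $\kappa$ coordinates. There are polynomially many of these. By Markov's inequality, there is a negligible $\epsilon'$ such that $\|D_\kappa-1\|_\infty\le\epsilon'$ with probability $1-o(1)$. On this event,

$$\tilde D=\frac{D-D_\kappa+1+\epsilon'}{1+\epsilon'}$$

is a probability density relative to the uniform distribution, and its marginals on $\kappa$ coordinates are uniform. It is within $O(\epsilon')$ of $D$ in $L^1$. Applying Theorem 1 to $\tilde D$ gives (b). ∎

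### 3.2 Selection of Alternatives from the Cube

Call a policy *initialized* if it begins by asking each question $e_j$ a total of $O(\log d)$ times, enough to determine the signs of all coordinates of $\theta$ with probability $1-o(1)$. Consider any initialized policy and any later epoch $k$ with

$$kC\le(1-2\eta)\,d^2\log3.\tag{3}$$

Given $\mathcal Y_k$, draw $x$ and $y$ independently from $\mu_k$, and draw the frame independently of everything else. Each of $x$ and $y$ has the same joint law with $\mathcal Y_k$ as $\theta$ does. In particular, each has law $\gamma$, and they have the same signs with probability $1-o(1)$. All estimates below are uniform in $k$.

Let $\sigma_i$ be the Euclidean distance from $y_{R_i}$ to the line spanned by $x_{R_i}$. We first show that the posterior is still spread out at scale $\delta$, using the strong converse argument of Wolfowitz (1957).

**Lemma 3.** *With probability $1-o(1)$, at least $\sqrt T$ blocks have $\sigma_i\ge16\delta$.*

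**Proof.** For fixed $x$, let $Q(x)$ be the set of $y$ for which the claim fails. Under $\gamma$, the component of $y_{R_i}$ orthogonal to $x_{R_i}$ is standard normal in dimension $b-1$. Hence

$$\gamma(Q(x))\le2^T(16\delta)^{(b-1)(T-\sqrt T)}=3^{-(1-\eta-o(1))d^2}.$$

Let $q$ be the output distribution of the channel under $u_*$. Bayes' rule gives

$$\log\frac{d\mu_k}{d\gamma}(\theta)=\sum_{t<k}\log\frac{P(Z_t,Y_t)}{q(Y_t)}+\log\frac{\prod_{t<k}q(Y_t)}{\mathbb P(Y_1,\dots,Y_{k-1}\mid\text{seed})}.$$

Each row of $P$ has divergence at most $C$ from $q$ (Gallager, 1968). The terms of the sum are thus bounded, with conditional means at most $C$. By Azuma's inequality, the sum exceeds $kC+d^{3/2}$ with probability $o(1)$. The last ratio has expectation at most 1, so its logarithm exceeds $d$ with probability at most $2^{-d}$.

Put $\Lambda=3^{(1-3\eta/2)d^2}$. By (3),

$$\mathbb P(y\in Q(x))\le\mathbb P\Big(\frac{d\mu_k}{d\gamma}(y)>\Lambda\Big)+\Lambda\sup_x\gamma(Q(x))=o(1).\qquad∎$$

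Next we show that, after rescaling, the entries on $R$ rarely affect the answer. Define

$$\lambda=\frac{\|y_R\|_1}{\|x_R\|_1},\qquad z=y-\lambda x,\qquad \Delta=\lambda\delta+\max_{w\in W(x)}|w\cdot z|.\tag{4}$$

**Lemma 4.** *If $a$ is drawn uniformly from $\{-1,0,1\}^S$, then $\mathbb P(|a\cdot z_S|\le\Delta)=o(1)$.*

**Proof.** Outside an event of probability $o(1)$, the vectors $x_R$ and $y_R$ have the same sign vector $s$. By the law of large numbers, we may also assume that $\lambda\le2$ and $\sqrt b\,\|x_R\|_2\le2\|x_R\|_1$.

Write $y_R=cx_R+f$ with $f\perp x_R$, and let $\sigma=\|f\|_2$. Then $\lambda=c+(s\cdot f)/\|x_R\|_1$, and so

$$z_R=f-\frac{s\cdot f}{\|x_R\|_1}\,x_R,\qquad\|z_R\|_2\le3\sigma,\qquad s\cdot z_R=0.$$

Condition on $x$, $y$ and the set $R$, leaving only the ordering random. The sums $U_\ell=\sum_{i\le\ell}s_{j_i}z_{j_i}$ are obtained by sampling without replacement from a population of total zero. Thus $U_\ell/(b-\ell)$ is a martingale and $\mathbb EU_\ell^2\le\ell\|z_R\|_2^2/b$. Doob's inequality yields

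$$\mathbb E\max_{\ell\le\ell_0}U_\ell^2=O(\ell_0\sigma^2/b)=o(\sigma^2).$$

The expected sum of $|z_j|$ over the last $n^3$ attributes is at most $n^3\|z_R\|_2/\sqrt b=o(\sigma)$. Setting $\sigma_*=\max\{\sigma,16\delta\}$, we conclude that with probability $1-o(1)$,

$$\Delta\le2\delta+\sigma/8\le\sigma_*/4 .$$

The block $R$ is among the $\lceil\sqrt T\rceil$ blocks with largest $\sigma_i$ with probability $o(1)$. Together with Lemma 3, this shows that with probability $1-o(1)$ at least $\sqrt T$ blocks inside $S$ satisfy $\|z_{R_i}\|_2\ge\sigma_i\ge\sigma_*$.

Given $x$, $y$ and the frame, the variables $\xi_i=a_{R_i}\cdot z_{R_i}$ for these blocks are independent and symmetric. They satisfy $\mathbb E\xi_i^2=\frac23\|z_{R_i}\|_2^2$ and $\mathbb E\xi_i^4\le3(\mathbb E\xi_i^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|\xi_i|>\sigma_*/2)\ge1/12$. The number $M$ of blocks with $|\xi_i|>\sigma_*/2$ therefore tends to infinity in probability.

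Now condition on everything except the signs of these $M$ variables. The Littlewood–Offord inequality (Erdős, 1945) bounds the probability that $|a\cdot z_S|\le\sigma_*/4$ by $O(M^{-1/2})$. ∎

We can now prove a discrete counterpart of the continuum construction of Pallone et al. (2017, Section 3.3).

**Theorem 5.** *Fix a non-empty open interval $U\subseteq(0,1)$. For an initialized policy and a later epoch $k$ satisfying (3), with probability $1-o(1)$ there is $v\in V$ with $u_k(v)\in U$.*

**Proof.** Draw $v$ from the distribution $\nu$ that Lemma 2 attaches to $x$ and the frame, and let $G=u_k(v)$. Fix $r\geq1$, and draw further independent points $y^1,\dots,y^r$ from $\mu_k$. Then

$$\mathbb E[G^r\mid\mathcal Y_k]=\mathbb P(v\cdot y^i\ge0\text{ for all }i\mid\mathcal Y_k).$$

Define $\lambda_i,z^i,\Delta_i$ by (4) with $y=y^i$. We have

$$v\cdot y^i=v_S\cdot z^i_S+v_R\cdot z^i_R+\lambda_i\,v\cdot x,$$

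so Lemma 2(a) gives $|v\cdot y^i-v_S\cdot z^i_S|\le\Delta_i$. The event that $v\cdot y^i\ge0$ for all $i$ thus contains $\{v_S\in A^-\}$ and is contained in $\{v_S\in A^+\}$, where

$$A^-=\{a:a\cdot z^i_S>\Delta_i\ \forall i\},\qquad A^+=\{a:a\cdot z^i_S\ge-\Delta_i\ \forall i\}.$$

Let $p^\pm=\mathbb E[\operatorname{Unif}(A^\pm)\mid\mathcal Y_k]$. By Lemma 2(b), for each $\epsilon>0$ we have $\mathbb E[G^r\mid\mathcal Y_k]\in[p^--2\epsilon,\ p^++2\epsilon]$ with probability $1-o(1)$. By Lemma 4, $\mathbb E(p^+-p^-)=o(1)$.

For uniform $a$, put $\Phi(y)=(a\cdot y_S)/\|y_R\|_1$, so that

$$a\cdot z^i_S=\|y^i_R\|_1\big(\Phi(y^i)-\Phi(x)\big).$$

Given $\mathcal Y_k$, the variables $\Phi(x),\Phi(y^1),\dots,\Phi(y^r)$ are exchangeable. The first is their strict minimum with probability at most $1/(r+1)$, and is a minimum with probability at least $1/(r+1)$. Hence $p^-\le1/(r+1)\le p^+$.

We have shown that $\mathbb E[G^r\mid\mathcal Y_k]\to1/(r+1)$ in probability for every $r$. Let $\psi\ge0$ be a nonzero continuous function supported in $U$. Polynomial approximation gives $\mathbb E[\psi(G)\mid\mathcal Y_k]\to\int_0^1\psi>0$ in probability. Whenever this conditional expectation is positive, the required question exists. ∎

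**Theorem 6.** *Let $\pi$ perform the initialization and then follow entropy pursuit, with any tie-breaking rule. If $K/(d\log d)\to\infty$, then*

$$I_K^\pi=(1-o(1))\min\{KC,\ d^2\log3\}.$$

**Proof.** The upper bound is (2). By Theorem 5, each epoch after the initialization that satisfies (3) contributes at least $(1-o(1))\inf_U\varphi$ to (1). The initialization takes $O(d\log d)$ epochs. Now let $U$ shrink to $u_*$ and let $\eta\to0$. ∎

## 4 The Necessity of Near Ties

The questions in Section 3 were built from exponentially close ties. We now show that any policy that learns much must offer close ties. In this section a question may contain any number $m$ of profiles, and the channel may be any $m\times m$ stochastic matrix. Let $p^\pi(\delta)$ be the probability that one of the $K$ questions contains two profiles whose difference is a $\delta$-tie of $\theta$.

Write each response as a function of the model-consistent answer and an independent uniform variable. Let $\zeta$ collect these variables and the policy's seed. Induction on the epoch gives the following stability property.

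> **(S)** If the run with $(\theta,\zeta)$ offers no $\delta$-tie and $\|\theta'-\theta\|_1\le\delta/2$, then the run with $(\theta',\zeta)$ has the same history.

### 4.1 Lower Bound on Posterior Entropy

**Theorem 7.** *For every policy, every $d\ge2$ and every $\delta\in(0,1]$,*

$$I_K^\pi\le d\log(d/\delta)+3d+1+p^\pi(\delta)\,d^2\log3 .$$

**Proof.** Round $\theta$ to the nearest point $\bar\theta$ of the grid of mesh $h=\delta/d$, so that $\|\bar\theta-\theta\|_1\le\delta/2$. Adding an independent uniform variable on $[-h/2,h/2]$ to $\bar\theta_j$ gives a variable with differential entropy $H(\bar\theta_j)+\log h$ and second moment at most $(1+h)^2$. The Gaussian entropy bound yields $H(\bar\theta_j)\le\log(1/h)+3$.

Since $\zeta$ is independent of $\theta$, we have $I_K^\pi\le H(Y_1,\dots,Y_K\mid\zeta)$. Given $\zeta$, the responses can be described as follows. First specify $\bar\theta$, and use one bit to say whether a $\delta$-tie was offered. If none was, (S) determines the responses. Otherwise, also specify the ranking of the profiles, which takes at most $3^{d^2}$ values. Adding these entropies proves the bound. ∎

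### 4.2 Lower Bound on Misclassification Error

The Fano bound of Pallone et al. (2017, Section 4.2) gives no information for pairwise evaluation questions. The next bound applies in that case.

**Theorem 8.** *For large $d$, if $2^{-d/2}\le\delta\le1$ and $p^\pi(\delta)\le1/4$, then $\mathcal E_K^\pi\ge\delta/(256d^2)$.*

**Proof.** Let $\omega=\delta/(4d)$ and $\theta'=\theta\cos\omega+\xi\sin\omega$, where $\xi\sim\gamma$ is independent of all else. Then $\theta'\sim\gamma$. Run the policy on $\theta$ and on $\theta'$ with the same $\zeta$ and the same evaluation question.

With probability at least $3/4-o(1)$, the first run offers no $\delta$-tie and $\|\theta\|_1\le d$. Fix such a pair $(\theta,\zeta)$. The utilities of all profiles are covered by at most $2d/\omega$ disjoint intervals of length $\omega$. By the Cauchy–Schwarz inequality, the difference $v$ of the evaluation profiles is an $\omega$-tie with probability at least $\omega/(2d)-2^{-d}$.

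Given such a $v$, the normal variable $v\cdot\xi$ has variance at least 1. With probability above $0.15$, it exceeds 1 in absolute value and has the opposite sign to $v\cdot\theta$. With probability at least $1/8$, this happens and $\|\xi\|_1\le d$ as well.

In that case $v\cdot\theta'$ and $v\cdot\theta$ have opposite signs, because $\tan\omega\ge\omega$. Moreover $\|\theta'-\theta\|_1\le2\omega d=\delta/2$, so by (S) the two runs make the same prediction. One of them is wrong. Therefore

$$2\mathcal E_K^\pi\ge\Big(\frac34-o(1)\Big)\Big(\frac\omega{2d}-2^{-d}\Big)\frac18\ge\frac\omega{32d}.\qquad∎$$

These bounds apply directly to the subsampling method used in the experiments of Pallone et al. (2017).

**Corollary 9.** *Suppose each question is selected, by any rule, from a fresh uniform sample of $M$ profiles. For large $d$,*

$$I_K^\pi\le d\log(KM^2d^2)+6d .$$

*If also $4KM^2\le2^{d/2}$, then $\mathcal E_K^\pi\ge1/(1024KM^2d^2)$.*

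**Proof.** The samples are independent of $\theta$, and a fixed nonzero $v\in V$ is a $\delta$-tie with probability at most $\delta$. Hence $p^\pi(\delta)\le KM^2\delta$. Take $\delta=1/(dKM^2)$ in Theorem 7 and $\delta=1/(4KM^2)$ in Theorem 8. ∎

With polynomial $K$ and $M$, subsampled entropy pursuit and subsampled knowledge gradient therefore both stop at $O(d\log d)$ bits and at polynomially small error.

## 5 Computational Results

We return to pairwise questions and assume that $P$ has rational entries. A policy is *efficient* if its total running time is polynomial in $d$. Real numbers are handled to polynomially many bits.

A *solver of precision $L$* is a randomized algorithm that, for all large $N$, finds a $2^{-L(N)}$-tie of $N$ independent standard normal numbers with probability at least $1/N$. We take $L$ to be integer-valued and efficiently computable. A union bound over the $3^N$ candidates shows that $L(N)\le2N$ for large $N$.

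### 5.1 Constructing a Ruler

A policy cannot simply pass $\theta$ to a solver, because it does not know the digits of $\theta$. We obtain them in stages. At each stage we measure fresh attributes with the current ruler and let the solver cancel the measured digits. What remains is small and random, and from it we build a finer ruler.

**Lemma 10.** *Given a solver, put $N=\lfloor d^{1/50}\rfloor$ and $L=L(N)$, and suppose $L/\log d\to\infty$. There is a procedure that uses a fixed set of $O(N^{30})$ attributes, $O(N^{42})$ questions and solver calls, and polynomial additional time. With probability $1-e^{-\Omega(N^2)}$, it produces two efficiently computable maps $\rho_1,\rho_2:[-N,N]\to V$ such that*

$$|s\,\rho_i(y)\cdot\theta-y|\le2^{-L}\quad\text{for all }y\in[-N,N].$$

*Here $s=1+O(N^{-3})$ depends only on the attributes used, and the two maps are supported on disjoint sets of those attributes.*

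**Proof.** Call a vector in $V$ a *bundle*. A signed sum of bundles with disjoint supports is a valid question. We repeat each comparison $N^2$ times and make polynomially many comparisons, so it suffices to analyze the noiseless run. We write "with high probability" for probability $1-e^{-\Omega(N^2)}$.

*The unit.* Let $A=N^8$, and let $r_0$ be the sum of $\operatorname{sign}(\theta_j)e_j$ over $\lceil A\sqrt{\pi/2}\,\rceil$ attributes. With high probability, $r_0\cdot\theta=A+O(N^5)$. Put $s=A/(r_0\cdot\theta)$, and define the *value* of a bundle $v$ to be $s\,v\cdot\theta$. Thus $r_0$ has value $A$. Given the attributes already used, the values of fresh attributes are independent $N(0,s^2)$ variables.

*Kits.* Let $\alpha_0=A$, and let $\alpha_t=N^{-8}2^{-t}$ for $t\ge1$. A *kit of depth $t$* is a list of disjoint bundles of positive value, called items, arranged in levels $1,\dots,t$. Each item of level $i$ has value at most $\alpha_i$, and the total value of level $i$ is at least $\alpha_{i-1}$. We maintain $6N+1$ kits that are disjoint from each other and from $r_0$.

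Let $y\in[0,A]$. Suppose a test accepts every sum of value at most $y$ and rejects every sum of value above $y+\alpha_t$. Scan a kit level by level, adding an item whenever the enlarged sum is accepted. After level $i$, the sum has value at least $y-\alpha_i$. Indeed, either an item of that level was rejected, or the sum grew by at least $\alpha_{i-1}$. The final value is therefore within $\alpha_t$ of $y$.

*From kits to rulers.* Using direct comparison as the test, a kit can *copy* any bundle disjoint from it whose value $y$ lies in $[0,A]$. The copy has value in $[y-\alpha_t,y]$. Reserve one kit for copying.

Any other kit can then *halve* a bundle $r$ that is disjoint from both kits and has value $y\in[0,A]$. Given a candidate sum $c$, reject it if it exceeds $r$. Otherwise make a copy $c'$, and accept if and only if $c+c'$ does not exceed $r$. This test accepts values at most $y/2$ and rejects values above $(y+\alpha_t)/2$.

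Using $3N$ kits in turn, halve $r_0$ repeatedly to obtain disjoint bundles $r_1,\dots,r_{3N}$. By induction, the value of $r_j$ is within $2\alpha_t$ of $2^{-j}A$. For $y\in[-A,A]$, let $\rho_1(y)=\sum_{j=1}^{3N}\pm r_j$, where the signs come from the signed binary expansion of $y/A$. For $t\le2N$, its value differs from $y$ by at most

$$6N\alpha_t+2^{-3N}A\le7N\alpha_t.\tag{5}$$

The remaining $3N$ kits give $\rho_2$ in the same way.

*The first level.* To make an item, take the smallest of $N^{10}$ fresh attributes in absolute value, signed so that its value is positive. This value is at most $\alpha_1$ with high probability, and at least $N^{-10}/2$ with probability at least $1/2$. Give each kit $N^{19}$ such items. Their total exceeds $A$ with high probability.

*Adding a level.* Suppose the kits have depth $t$ and that $h=N^4\alpha_t$ is at least $2^{-L}$. Note that $h\le N^{-4}$. By (5), the value of $\rho_1(ih)$ is within $7N^{-3}h$ of $ih$, so these thresholds increase with $i$.

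Take a block of $N$ fresh attributes, and locate each by binary search among the thresholds with $|ih|\le N$. Discard the block if an attribute falls outside their range. If attribute $j$ lies between thresholds $i$ and $i+1$, draw $\tilde\theta_j$ uniformly from $[ih,(i+1)h)$.

Each threshold interval has length $(1+O(N^{-3}))h$. On this range, the $N(0,s^2)$ density varies by a factor $1+O(N^{-3})$ over a distance $2h$. Since also $s=1+O(N^{-3})$, the vector $\tilde\theta$ is within $O(N^{-2})$ of a standard normal vector in total variation, counting a discarded block as a mismatch.

Run the solver on $\tilde\theta$, and keep its output $v$ if $v$ is an $h$-tie of $\tilde\theta$. A block yields a kept bundle with probability at least $1/(2N)$. Each $\tilde\theta_j$ is within $2h$ of the value of attribute $j$, so a kept bundle has absolute value at most $3Nh$.

Now condition on the previously used attributes, the search results, the vectors $\tilde\theta$ and the solver outputs. The attributes of the retained blocks remain independent, and their values have densities at most $2/h$. The same is therefore true of the values of the kept bundles.

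Take a group of $2N^6$ kept bundles and sort it. Pair the first with the second, the third with the fourth, and so on. The $N^6$ positive differences have total value at most $6Nh$. We take the smallest as a new item. Its value is at most $6\alpha_t/N\le\alpha_{t+1}$.

Some two bundles of the group lie within $\epsilon$ of each other with probability at most $8N^{12}\epsilon/h$. Hence the new item has value at least $h/(16N^{12})=\alpha_t/(16N^8)$ with probability at least $1/2$, independently across groups. Give each kit the items of $N^9$ groups. With high probability their total is at least $\alpha_t$, so the kits now have depth $t+1$. This takes $O(N^{16})$ kept bundles, which $N^{18}$ blocks supply with high probability.

*Termination and cost.* Stop when $N^4\alpha_t<2^{-L}$, which happens at a depth $t\le L\le2N$. Then (5) is at most $2^{-L}$. The first levels use $O(N^{30})$ attributes, and all later levels together use $O(N^{20})$. Each kit has $O(N^{19})$ items, so one halving takes $O(N^{38})$ comparisons. The $O(N^2)$ halvings dominate the cost, and with repetitions they take $O(N^{42})$ questions. ∎

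With a ruler, the question $e_j-\rho_i(y)$ compares attribute $j$ with an almost arbitrary threshold. This restores the continuum up to precision $2^{-L}$.

**Theorem 11.** *Under the hypotheses of Lemma 10, there are policies with the following guarantees. They use polynomially many solver calls and polynomial additional time.*

*(a) For $d\le K\le dL/3$, a policy achieves $I_K^\pi=(1-o(1))KC$.*

*(b) For some $K=O(dL)$, a policy achieves $\mathcal E_K^\pi=O(d\,2^{-L})$.*

**Proof.** Both policies begin with Lemma 10, which uses $o(d)$ questions and $o(d)$ attributes.

(a) Divide the remaining questions as evenly as possible among the unused attributes. Each receives $n\le L/2$ questions. Let $u$ be a rational number within $1/d$ of $u_*$.

In an ideal experiment on a standard normal scalar $x$, each question asks whether $x\ge y$, with $y$ chosen to have predictive probability $u$. This is probabilistic bisection (Horstein, 1963; Jedynak et al., 2012), and it gains exactly $n\varphi(u)$ bits. Its thresholds are normal quantiles of explicitly computable rationals, and can be found to accuracy $2^{-L}$ in polynomial time.

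For attribute $j$, follow the same decision tree, replacing threshold $y$ by the question $e_j-\rho_1(y)$ after clipping $y$ to $[-N,N]$. Condition on the used attributes and on the history of a successful construction. Couple $s\theta_j$ with $x$ so that they are equal with probability $1-o(1)$. The tree has fewer than $2^n$ thresholds, and $x$ lies within $2^{1-L}$ of one of them with probability $O(2^{n-L})=o(1)$. Clipping also matters with probability $o(1)$. So the answers and responses of the two experiments coincide except with some probability $\epsilon=o(1)$.

In either experiment, the information gained is $H(Y_1,\dots,Y_n)$ minus the expected sum of the entropies of rows $Z_1,\dots,Z_n$ of $P$. By Fano's inequality, the first terms differ by at most $\epsilon n$ plus the binary entropy of $\epsilon$. The second terms differ by at most $\epsilon n$. Attribute $j$ therefore yields $n(C-o(1))$ bits.

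These experiments are conditionally independent across attributes, so their information adds. By the chain rule, $I_K^\pi$ is at least the expectation of this conditional information, which is $(1-o(1))KC$.

(b) Every attribute lies outside the support of one of the two rulers. Search for its value among that ruler's thresholds at the multiples of $4\cdot2^{-L}$ in $[-N,N]$. These thresholds are increasing.

When comparisons err independently with probability $1/3$, search among $M$ thresholds with failure probability $Q$ takes $O(\log(M/Q))$ comparisons (Feige et al., 1994). A constant number of repetitions, followed by a randomized correction, converts our channel to that form. Thus $O(L)$ questions per attribute estimate every $s\theta_j$ to within $5\cdot2^{-L}$, with total failure probability $O(d2^{-L})$.

When the estimates are this accurate, they mispredict an evaluation question $v\ne0$ only if $|s\,v\cdot\theta|\le5d2^{-L}$. Since $s\ge1/2$ and $v$ is independent of $\theta$, this has probability $O(d2^{-L})$. ∎

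### 5.2 Equivalence with Number Balancing

Sections 4 and 5.1 give reductions in opposite directions. Together they characterize what efficient policies can learn, without any hardness assumption.

**Theorem 12.** *For every $\beta>1$, the following are equivalent.*

1. *There is a polynomial-time solver of precision $\Omega(\log^\beta N)$.*
2. *An efficient policy achieves $I_K^\pi=(1-o(1))KC$ for some $K=\Omega(d\log^\beta d)$.*
3. *An efficient policy achieves $I_K^\pi=\Omega(d\log^\beta d)$.*
4. *An efficient policy achieves $\mathcal E_K^\pi\le2^{-\Omega(\log^\beta d)}$.*

*Statements 3 and 4 imply Statement 1 even if the policy uses $m$-way questions, for any fixed $m$ and any rational channel.*

**Proof.** Since $\log N=\Theta(\log d)$ in Theorem 11, Statement 1 implies Statements 2 and 4. Statement 2 clearly implies Statement 3.

Suppose that $I_K^\pi\ge c\,d\log^\beta d$ or that $\mathcal E_K^\pi\le2^{-c\log^\beta d}$, and put $\delta=2^{-(c/2)\log^\beta d}$. Theorem 7 in the first case, and Theorem 8 in the second, gives $p^\pi(\delta)\ge2/d$ for large $d$.

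Given $d$ normal numbers, a solver plays the role of a user with that classifier and simulates the policy. It checks every pair of distinct profiles in each question, and returns the first difference that it verifies to be a $2\delta$-tie. Working to accuracy $\delta/4$, it detects every $\delta$-tie, and it answers all questions correctly until it stops. Sampling the channel adds an exponentially small error. The solver therefore succeeds with probability at least $1/d$. ∎

It remains to insert what is known about balancing. We use the following assumption and theorem from Vafa and Vaikuntanathan (2025, Theorem 2 and Corollary 3).

**Lattice Assumption.** *For every fixed $\epsilon\in(0,1/2)$, approximating the shortest independent vectors problem on worst-case $n$-dimensional lattices within a factor $2^{n^{1/2-\epsilon}}$ requires randomized time $2^{\omega(n^{1/2-\epsilon})}$.*

**Theorem 13 (Vafa and Vaikuntanathan).** *Under the Lattice Assumption, for every $\epsilon>0$, no polynomial-time algorithm given $x\sim N(0,I_d)$ finds, with probability $1-o(1)$, a vector $v\in\{-1,1\}^d$ with $|v\cdot x|\le\sqrt d\,2^{-\log^{3+\epsilon}d}$.*

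**Corollary 14.** *All four statements of Theorem 12 hold for $\beta=2$. Under the Lattice Assumption, all four fail for every $\beta>3$.*

**Proof.** For $\beta=2$ we use the differencing idea of Karmarkar and Karp (1982). Given $4^i$ disjoint bundles with values in $[0,a]$, sort them and pair consecutive ones. The $4^i/2$ differences sum to at most $a$, so at least $4^{i-1}$ of them are at most $4^{1-i}a$. Keep $4^{i-1}$ of these and repeat. Start with $i=\lfloor(\log N)/2\rfloor$ and the absolute values of the inputs, which are at most $N$ with probability $1-o(1)$. The result is an $N2^{-i(i-1)}$-tie, so the precision is $(1/4-o(1))\log^2N$.

Now suppose Statement 1 holds for some $\beta>3$. Theorem 13 does not allow zero entries, so we convert the solver into one that signs every input. Run Lemma 10 on $d$ given normal numbers, and take one finished kit, of depth $t$.

Go through the numbers outside this kit, signing each one to oppose the running total. With probability $1-o(1)$, the resulting total has absolute value at most $A$. Then treat the items of the kit in the same way, level by level. During level $i$ the total reaches or crosses zero, and from then on its absolute value is at most $\alpha_i$.

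Every input now has coefficient $\pm1$, and the signed sum is at most $\alpha_t/s\le2^{-L}$ in absolute value. Since $L=\Omega(\log^\beta d)$, this contradicts Theorem 13. ∎

For both metrics, the limit in Corollary 14 is due to computation. For entropy, Theorem 6 shows that order $d^2$ bits are available at full capacity. For misclassification, the pigeonhole principle applied to the $2^N$ subset sums shows that exhaustive search is a solver of precision $\lfloor N/2\rfloor$. Theorem 11(b) then gives error $2^{-\Omega(d^{0.02})}$ with only $O(d^{1.02})$ questions.

## 6 Conclusion

On binary attributes, how long entropy can fall at the rate found by Pallone et al. (2017) depends on how questions are selected. With exact maximization and a short initialization, entropy pursuit runs at capacity for $(1-o(1))\,d^2\log3/C$ questions, and no policy does so for asymptotically longer. Selection from random subsamples, with a polynomial budget, stops at $O(d\log d)$ bits. Differencing sustains capacity for order $d\log^2d$ questions in polynomial time. Under the Lattice Assumption, no efficient policy reaches $d\log^{3+\epsilon}d$ bits.

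We have not closed the gap between the exponents 2 and 3. By Theorem 12, it is the same as the gap for random number balancing: an efficient policy with any exponent above 2 would improve on the Karmarkar–Karp bound. The constants in Lemma 10 are far from practical, and a more economical ruler would be useful. We also leave open whether Theorem 6 holds without the initialization, and how long $m$-way questions can sustain their larger capacity.
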